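# Kernel-based port-Hamiltonian identification of systems that are not passive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Port-Hamiltonian models identified with Gaussian kernels are passive by construction, whether or not the system behind the data is. In this paper, we ask whether the least squares misfit reveals the difference. We show that, in the limit, it does not. The method of Shali and van Waarde is mean-square consistent for every smooth single-input control-affine system with at least two states, including oscillators and power sources. What changes is the rate. For two classes of systems, we prove that the error after $N$ samples is $(\log N)^{-\nu+o(1)}$ and determine $\nu$. For Morse–Smale oscillators identified from input-state data, $\nu$ is the state dimension. For active second-order one-ports identified from input-state-output data, $\nu$ is $4/3$ if the input map is learned and $2/3$ if it is known. These values drop to $1$ and $3/5$ exactly when the system can deliver power at equilibrium.

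## I. Introduction

A port-Hamiltonian model describes a physical system through the energy that it stores, dissipates and receives at its ports. If the stored energy is bounded below, the model is passive, which makes it a convenient basis for control design [2]. An identification method that searches only among such models returns a passive model for every data set. The system that produced the data, however, may contain an amplifier or a negative resistance. One would expect such a system to leave a misfit that no passive model can remove. We examine this expectation for the kernel-based method of Shali and van Waarde [1].

Nonlinear port-Hamiltonian systems have also been learned with Gaussian processes [3] and neural networks [4], and universal approximation within a port-Hamiltonian class is studied in [5]. The method of [1] is nonparametric in all three maps that define the model and assigns a norm to each, so the cost of a good fit can be measured. Its authors note that the model class is very expressive, since the input map alone can fit finitely many state derivatives. This observation concerns the training points only. The work closest to our question is [6], which characterizes the finite data sets that are consistent with constant structure matrices and a Hamiltonian of prescribed smoothness. We are not aware of consistency results or rates for state-dependent port-Hamiltonian models of systems that are not passive.

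We make two contributions. First, we show that the method of [1] learns every smooth system in mean square, on new samples as well as on the training set. We also show that periodic orbits and energy-producing cycles force the model norm to grow exponentially in a power of the inverse error, and we find the exact power for Morse–Smale oscillators. Second, we find the exact power for every active second-order one-port in a standard form, with the input map either learned or known.

Several ideas come from other areas. Alberti's theorem [7], by which any vector field is a gradient outside a set of small measure, motivates our consistency proof. We correct a drift along the energy gradient as in [8], and recover a structure matrix from a Lyapunov function as in [9], [10]. The refining sawtooth patterns behind the exponents $2/3$ and $3/5$, and the slicing argument for their optimality, are adapted from Kohn and Müller's analysis of martensite [11]. Logarithmic rates for Gaussian kernels are known for targets of limited smoothness [12]. Here they occur even for linear systems, and their cause is the imposed structure.

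Section II collects notation and preliminaries, and Section III formulates the problem. Section IV treats systems of arbitrary order, while Section V treats second-order one-ports. Section VI gives examples, and Section VII concludes. The required facts on Gaussian kernels are proved in the appendix.

## II. Notation and preliminaries

Throughout, $n\ge2$, $\Omega=[-1,1]^n$, and $k$ is a large integer. We write $e_i$ for the standard basis vectors and $\nabla^j\psi$ for the array of derivatives of $\psi$ of order $j$. Smooth means infinitely differentiable. The positive constants $c$ and $C$ may change from line to line. They may depend on the system and the kernels, but not on $k$, the sample size or the model.

### A. Kernel-based models

Following [1], a *model* is a triple $\theta=(Q,H,G)$. The Hamiltonian $H$ and the components of $G:\mathbb R^n\to\mathbb R^n$ belong to reproducing kernel Hilbert spaces (RKHSs) with Gaussian kernels $\exp(-|x-x'|^2/2\sigma^2)$. The operator $Q$ is Hilbert–Schmidt with $Q+Q^*\ge0$. It defines $F=\phi(\cdot)^*Q\phi(\cdot)$, where $\phi(x)^*\phi(x')$ is a Gaussian kernel times the identity matrix. The three widths are fixed and may differ. We set $\|\theta\|^2=\|Q\|_{\rm HS}^2+\|H\|^2+\|G\|^2$.

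The model dynamics are $\dot x=\hat f(x)+G(x)u$, $y=\hat h(x)$, where
$$\hat f=-F\nabla H,\qquad \hat h=G\cdot\nabla H .$$
In particular,
$$\hat f\cdot\nabla H\le0,\qquad\text{and}\qquad \hat f=0\ \text{ wherever }\ \nabla H=0. \tag{1}$$
Since $H$ is bounded, every model is passive.

### B. Functions that vary at scale $1/k$

**Definition 1.** A family of smooth maps $\psi$, indexed by $k$, is *tame* if there is $A$ such that $|\nabla^j\psi|\le C_jk^{A+j}$ for all $j\ge0$. A tame family of nonnegative functions $D$ is *slow* if
$$|\nabla^jD|\le C_{j,\eta,M}\,k^{j+\eta}(D+k^{-M})$$
for all $j\ge1$ and $\eta,M>0$. The domains may depend on $k$.

By the Leibniz rule, sums and products of slow functions are slow. By the chain rule, $D^{-1/2}$ is tame if $D$ is slow and bounded below by a power of $k$.

Let $S$ be the smooth step that equals $0$ for $t\le0$, equals $1$ for $t\ge1$, and equals $(1+e^{1/t-1/(1-t)})^{-1}$ in between. It satisfies $S'\ge S(1-S)$ and $|S^{(j)}|\le C_{j,\eta}(S(1-S))^{1-\eta}$ for $j\ge1$ and $0<\eta<1$. Hence $S(z)$, $1-S(z)$ and $S'(z)$ are slow whenever $|\nabla^jz|\le C_jk^j$ for all $j\ge1$.

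## III. Problem formulation

Consider a system
$$\dot x=f(x)+g(x)u,\qquad y=h(x), \tag{2}$$
with scalar input and output, where $f$, $g$ and $h$ are smooth near $\Omega$. We do not assume passivity.

We are given $N$ independent and identically distributed samples $(x_i,u_i,\dot x_i,y_i)$. The state is uniform on $\Omega$. The input is bounded and independent of the state, with mean zero and variance one. The values $\dot x_i$ and $y_i$ may contain bounded additive noise with mean zero, independent of $(x_i,u_i)$.

The estimator $\theta_N$ of [1] is a minimizer of
$$L(\theta)+\alpha\|Q\|_{\rm HS}^2+\beta\|H\|^2+\gamma\|G\|^2, \tag{3}$$
where $\alpha,\beta,\gamma>0$ are fixed and
$$L(\theta)=\sum_{i=1}^N\Big(|\dot x_i-\hat f(x_i)-G(x_i)u_i|^2+|y_i-\hat h(x_i)|^2\Big).$$
We distinguish three settings.

- **(S)** Only input-state data are used, so the output term is omitted.
- **(O)** Output data are used, and $G$ is learned.
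- **(K)** Output data are used, and $g$ is constant and known. We then fix $G=g$ and omit $\|G\|$ everywhere.

The *residual* of a model is $r=(\hat f-f,\ G-g,\ \hat h-h)$, without the last entry in setting (S). The mean-square error of the model on a new noise-free sample is
$$\mathcal R(\theta)=2^{-n}\int_\Omega|r|^2\,dx .$$
Our object of study is the least error that a given norm allows,
$$E(B)=\inf\{\mathcal R(\theta):\|\theta\|\le B\}.$$
A subscript on $E$ indicates the setting. We say that $E$ has *exponent* $\nu$ if $E(B)=(\log B)^{-\nu+o(1)}$ as $B\to\infty$. This function governs the estimator.

**Proposition 1.** For every $M>0$, with probability tending to one as $N\to\infty$, every minimizer of (3) satisfies
$$E(N)\le\mathcal R(\theta_N)\le4E(N^{1/4})+(\log N)^{-M}.$$
In particular, if $E$ has exponent $\nu$, then $\mathcal R(\theta_N)=(\log N)^{-\nu+o(1)}$ in probability.

If (2) is itself a model, then $E(B)=0$ for large $B$. We ask whether $E(B)\to0$ for other systems, and how fast. The following two lemmas say that a norm of about $e^k$ allows a spatial resolution of about $1/k$. Like Proposition 1, they are proved in the appendix.

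**Lemma 2.** Let $H,G,\ell_1,\ell_2$ be tame on $\Omega$, with $G=g$ in setting (K), and let $F=\ell_1\ell_1^\top+\ell_2\ell_2^\top$. If the residual of $(F,H,G)$ satisfies $\int|r|^2\le Ck^{-\nu}$, then $E(B)\le(\log B)^{-\nu+o(1)}$. For $\nu\le2$, it suffices that these assumptions hold on $(1-1/k)\Omega$.

**Lemma 3.** Let $\Omega'$ be a compact subset of the interior of $\Omega$, and let $M>0$. If $\|\theta\|\le e^k$, then $\Phi=\sum_{j=0}^nk^{-2j}|\nabla^jr|^2$ satisfies
$$\int_{\Omega'}\Phi\le C\big(\mathcal R(\theta)+k^{-M}\big).$$

Thus, to prove that $E(B)\ge c(\log B)^{-\nu}$ for large $B$, it suffices to show that $\int_{\Omega'}\Phi\ge ck^{-\nu}$ for every model. For this we use the rescaled Sobolev inequalities
$$|r(x)|^2\le Ck^n\int_{|x'-x|\le1/k}\Phi, \tag{4}$$
$$\sup_I|r|^2\le Ck\int_I\Phi, \tag{5}$$
where $I$ is any line segment of length at least $1/k$.

## IV. Consistency and its cost

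In this section, we show that every system can be fitted by passive models, and then that the fit can be very expensive.

Our constructions are singular on a closed set $Z$, which we remove as follows. Take cutoffs $\chi_1,\chi_2$ with values in $[0,1]$ and $j$-th derivatives $O(k^j)$. They vanish within distance $2/k$ of $Z$, equal one beyond distance $C/k$, and satisfy $\chi_1=1$ near the support of $\chi_2$. To *cut out* $Z$ is to replace $(H,G,\ell_j)$ by $(\chi_1H,\chi_2G,\chi_2\ell_j)$. This replaces $(\hat f,G,\hat h)$ by $(\chi_2^2\hat f,\chi_2G,\chi_2\hat h)$, so a bounded residual stays bounded.

**Theorem 4.** For every system (2),
$$E_{\rm S}(B)\le E_{\rm O}(B)\le(\log B)^{-2/3+o(1)}.$$
Consequently, $\mathcal R(\theta_N)\to0$ in probability in settings (S) and (O).

*Proof.* Partition $\Omega$ into cubes with side $\delta$ of order $k^{-1/3}$. For a cube with center $\bar x$, choose a unit vector $\xi$ with $\xi\cdot g(\bar x)=0$ and $\xi\cdot f(\bar x)\le0$, which is possible because $n\ge2$. On this cube, set
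$$H=\frac{\xi\cdot x}{\delta},\qquad G=g+(\delta h-\xi\cdot g)\xi,\qquad \tilde f=f-A\delta\xi .$$
For a large constant $A$, the function $D=-\tilde f\cdot\nabla H=A-\xi\cdot f/\delta$ is slow and at least one. With $F=\tilde f\tilde f^\top/D$, we obtain $\hat f=\tilde f$ and $\hat h=h$, so $|r|\le C\delta$. Cutting out the faces of the cubes gives
$$\int|r|^2\le C\Big(\delta^2+\frac1{k\delta}\Big)\le Ck^{-2/3}.$$
Now apply Lemma 2 and Proposition 1. ∎

In general, the convergence is not uniform, and this forces it to be slow.

**Theorem 5.** Consider the following situations.

1. The setting is (S) or (O), and $f$ has a hyperbolic periodic orbit in the interior of $\Omega$.
2. The setting is (O), and (2) has a closed trajectory in the interior of $\Omega$ with bounded input and $\oint yu\,dt<0$, along which the linearization is controllable.

In both, every model satisfies $\sup_\Omega|r|\ge c$, and $E(B)\ge c(\log B)^{-n}$ for large $B$.

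*Proof.* By (4) and Lemma 3, it suffices to prove $\sup_K|r|\ge c$ for a compact set $K$ in the interior of $\Omega$.

In the first situation, let $K$ be a small closed tubular neighborhood of the orbit. A hyperbolic periodic orbit has nontrivial Conley index. By continuation of the index [13], there is $\eta\in(0,\min_K|f|)$ such that every smooth vector field within uniform distance $\eta$ of $f$ on $K$ has a complete orbit in $K$. Suppose that $|r|\le\eta/2$ on $K$. Then $\nabla H\ne0$ on $K$ by (1). For small $\varepsilon>0$, the field $\hat f-\varepsilon\nabla H$ has a complete orbit in $K$. Along this orbit, $H$ decreases at a rate bounded away from zero, which is impossible.

In the second situation, perturb the input by $\sum_{j=1}^nz_jv_j$ and let $\Psi(z)$ be the final state minus the initial state. By controllability, we can choose bounded functions $v_j$ such that $\Psi(z)=z+o(|z|)$. On a small ball $|z|\le\rho$, we then have $|\Psi(z)-z|\le\rho/2$ and $\int yu\,dt\le-c$. Let $K$ be a compact neighborhood of these trajectories.

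If $\sup_K|r|$ is small, Grönwall's inequality shows that the corresponding map of the model satisfies $|\hat\Psi(z)-z|\le\rho$, and that the model also has $\int yu\,dt<0$. By Brouwer's theorem, $\hat\Psi$ has a zero. The resulting closed trajectory of the model contradicts $\dot H\le yu$. ∎

For input-state data, the exponent $n$ is exact under the following condition. There is a finite union $\Delta$ of equilibria and periodic orbits of $f$ in the interior of $\Omega$, and a smooth function $V$, such that
$$f\cdot\nabla V\le-c\,d^2\quad\text{on }\Omega,\qquad d=\operatorname{dist}(\cdot,\Delta). \tag{6}$$
Meyer [14] showed that every Morse–Smale vector field on a closed manifold has such a function, with $\Delta$ the union of all its equilibria and periodic orbits.

**Theorem 6.** If (6) holds and $\Delta$ contains a hyperbolic periodic orbit, then $E_{\rm S}$ has exponent $n$.

*Proof.* Only the upper bound remains. Near each periodic orbit, the nearest point projection defines a smooth phase $\vartheta\in\mathbb R/\mathbb Z$ with $f\cdot\nabla\vartheta\ge c$. Moreover, $f\cdot\nabla(d^2)=O(d^2)$. Choose a periodic function $s$ with $|s^{(j)}|\le C_jk^j$ for $j\ge0$ and $s'(\vartheta)=-1$ for $|\vartheta|\ge1/k$. Near each orbit, set
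$$H=V+\eta k^{-2}\psi\,s(\vartheta),\qquad \psi=1-S(k^2d^2-1),$$
and set $H=V$ elsewhere.

Remove a ball of radius $C/k$ around each equilibrium and around the point $\vartheta=0$ of each orbit. Outside these balls,
$$D:=-f\cdot\nabla H=-f\cdot\nabla V+\eta k^{-2}\psi\,f\cdot\nabla\vartheta-\eta k^{-2}s\,f\cdot\nabla\psi .$$
The function $f\cdot\nabla\psi$ is bounded and vanishes for $d\le1/k$. Hence $D\ge c(d^2+k^{-2})$ for a small constant $\eta>0$.

The nonpositive function $f\cdot\nabla V$ has mean zero along each orbit in $\Delta$, so it vanishes on $\Delta$ together with its gradient. The other two terms of $D$ have $j$-th derivatives $O(k^{j-2})$. Therefore, $D$ is slow. Take $G=g$ and $\ell_1=\chi f/\sqrt D$, where $\chi$ is a cutoff at scale $1/k$ that vanishes on the balls. The residual is bounded and is supported on a set of volume $O(k^{-n})$, so Lemma 2 applies. ∎

**Remark 1.** The exponential cost is due to the Gaussian kernel. Tame functions have Sobolev norms that are polynomial in $k$. For sufficiently smooth Matérn kernels, the proof of Theorem 4 therefore gives $E_{\rm O}(B)\le CB^{-c}$ for every system.

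## V. Exact exponents for second-order one-ports

In this section, we determine the exponents in settings (O) and (K) for systems of the form
$$\dot q=a(q,p),\qquad \dot p=b(q,p)+u,\qquad y=h(q,p), \tag{7}$$
where $a/p$ extends to a smooth positive function on $\Omega$. Thus $f=(a,b)$ and $g=e_2$. This form covers series circuits and mechanical systems with one degree of freedom.

**Definition 2.** System (7) is *active* if it has a closed trajectory in $\Omega$ with $\oint yu\,dt<0$. It is a *DC source* if it has an equilibrium in $\Omega$ with $yu<0$, that is, if $bh>0$ at some point $(q,0)$.

Every DC source is active. We will use the functions
$$\bar H(q,p)=\int_0^ph(q,s)\,ds,\qquad w=f\cdot\nabla\bar H .$$
They satisfy $w=bh$ on the line $p=0$, and $\frac{d}{dt}\bar H=w+yu$ along trajectories.

### A. Lower bounds

We first turn activity into a pointwise condition.

**Lemma 7.** If (7) is active, there are $\mu\in\mathbb R$ and interior points $(\bar q,p_\pm)$, with $p_-<0<p_+$, at both of which $w+\mu a>0$.

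*Proof.* Otherwise, $(w/a)(q,p_+)\le(w/a)(q,p_-)$ whenever $p_-<0<p_+$. Then $\lambda(q)=\sup_{0<p\le1}(w/a)(q,p)$ is a bounded Borel function with $w\le\lambda a$ on $\Omega$. Every closed trajectory thus satisfies
$$\oint yu\,dt=-\oint w\,dt\ge-\oint\lambda(q)\dot q\,dt=0 .\qquad∎$$

In the rest of this subsection, we assume that (7) is active. We replace $\bar H$ by $\bar H+\mu q$, and hence $w$ by $w+\mu a$. By Lemma 7, for some fixed $\rho>0$, there are an interval $I_0$ and intervals $P_\pm\subset[-C\rho,C\rho]$ of length $\rho$ such that
$$w\ge c\quad\text{and}\quad\pm a\ge c\rho\qquad\text{on }I_0\times P_\pm . \tag{8}$$
For a DC source, (8) holds with $P_\pm=\pm[\rho,2\rho]$ for all small $\rho$, with $I_0$, $c$ and $C$ independent of $\rho$. We fix a square $\Omega'$ in the interior of $\Omega$ that contains a neighborhood of these rectangles.

Given a model, let $W=H-\bar H$. Then (1) and the definition of $\hat h$ yield
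$$\hat f\cdot\nabla W\le-w+C|r|,\qquad |G\cdot\nabla W|\le C|r| . \tag{9}$$
Where $|r|\le1/2$, write $\hat f=\tilde a\,e_1+(\hat f_2/G_2)G$. This defines a continuous function $\tilde a$ with
$$\tilde a\,\partial_qW\le-w+C|r|,\qquad|\tilde a-a|\le C|r| . \tag{10}$$

**Lemma 8.** For large $B$, we have $E_{\rm K}(B)\ge c(\log B)^{-2/3}$. For a DC source, $E_{\rm K}(B)\ge c(\log B)^{-3/5}$.

*Proof.* Let $I\subset I_0$ be an interval of length $\delta\ge1/k$. Pair the heights $p_+\in P_+$ and $p_-\in P_-$ by translation. Call a pair *good* if
$$\int_I\Phi(q,p_\pm)\,dq\le\eta\min(\rho^2\delta,1/k)$$
for both signs, where $\eta>0$ is a small constant. If no pair is good, the integral of $\Phi$ over the column $(I\times\mathbb R)\cap\Omega'$ is at least $\eta\min(\rho^3\delta,\rho/k)$.

Suppose that some pair is good. On both segments, $|r|^2\le C\eta$ by (5), and the mean of $|r|$ is at most $\sqrt\eta\rho$. By (8) and (10), we have $\tilde a\,\partial_qW\le-c$, so $\tilde a$ does not vanish. Its mean has the sign of $a$, hence so does $\tilde a$ itself. Also, the mean of $|\tilde a|$ is at most $C\rho$.

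It follows that $U(q)=W(q,p_+)-W(q,p_-)$ is decreasing on $I$. By Jensen's inequality for $1/|\tilde a|$, it drops by at least $c\delta/\rho$ over the middle third of $I$. Hence $|U|\ge c\delta/\rho$ on one of the outer thirds. In setting (K), we have $\partial_pW=\hat h-h$, so $U^2\le C\rho\int_{p_-}^{p_+}|r|^2dp$. The integral of $\Phi$ over the column is therefore at least $c\delta^3/\rho^3$.

Summing over $c/\delta$ disjoint intervals gives
$$\int_{\Omega'}\Phi\ge c\min\Big(\frac{\delta^2}{\rho^3},\ \rho^3,\ \frac{\rho}{k\delta}\Big).$$
In general, take $\rho$ fixed and $\delta=k^{-1/3}$. For a DC source, take $\rho=k^{-1/5}$ and $\delta=k^{-3/5}$. ∎

When $G$ is learned, the residual no longer controls $\partial_pW$. We replace vertical segments by paths that a feedback keeps inside a narrow tube where the residual is small.

**Lemma 9.** For large $B$, we have $E_{\rm O}(B)\ge c(\log B)^{-4/3}$. For a DC source, $E_{\rm O}(B)\ge c(\log B)^{-1}$.

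*Proof.* For a DC source, take a square in $\Omega'$, centered on the line $p=0$, on which $w\ge c$. If $|r|$ were uniformly small on a vertical segment across the square, then $\tilde a$ would change sign. A zero of $\tilde a$ contradicts (10). By (5), every such segment has $\int\Phi\,dp\ge c/k$, which proves the second claim.

For the first claim, let $\varepsilon=k^{-1/3}$ and suppose that $\int_{\Omega'}\Phi\le\eta\varepsilon^4$. We derive a contradiction for a small constant $\eta$ and large $k$. By (5), there are heights $p_\pm\in P_\pm$ with $|r|^2\le C\varepsilon$ on $I_0\times\{p_\pm\}$. Then (10) gives
$$\partial_qW\le-c\ \text{ on }I_0\times\{p_+\},\qquad \partial_qW\ge c\ \text{ on }I_0\times\{p_-\}. \tag{11}$$

Let $\kappa\in(0,1)$ be a small constant and set $z=q-q_1-\kappa^2\varepsilon|p|$. By averaging, we can choose $q_1$ in the second fifth of $I_0$ such that the integral of $\Phi$ over $\Omega'\cap\{|z|\le5\varepsilon^2\}$ is at most $C\eta\varepsilon^6$. Consider the tube
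$$T=\{|z|\le4\varepsilon^2,\ p_-\le p\le p_+\},$$
and let $m(p)$ be the maximum of $|r|$ on its cross section at height $p$. By (4) and (5),
$$m^2\le C\eta,\qquad\int m^2\,dp\le C\eta\varepsilon^3. \tag{12}$$

Starting from $z=0$ and $p=p_-$, follow the locally Lipschitz equation
$$\dot x=G+\tau\hat f,\qquad \tau=\frac{\kappa\varepsilon|p|}{p^2+\varepsilon^2}\,S\Big(-\frac{z\operatorname{sgn}p}{\varepsilon^2}\Big)\in[0,\kappa/2].$$
For small $\kappa$ and $\eta$, as long as the path stays in $T$,
$$\tfrac12\le\dot p\le2,\qquad \big|\dot z-\tau a+\kappa^2\varepsilon\dot p\operatorname{sgn}p\big|\le2m .$$
Suppose that $|z|\ge\varepsilon^2$. If $pz>0$, then $\tau=0$. If $pz<0$ and $|p|\ge\varepsilon$, then $\tau|a|\ge c\kappa\varepsilon\ge3\kappa^2\varepsilon$. In all cases, for almost every time,
$$\frac{d|z|}{dt}\le2m-\frac{\kappa^2\varepsilon}{2}+3\kappa^2\varepsilon\mathbf 1_{|p|\le\varepsilon}\le\frac{2m^2}{\kappa^2\varepsilon}+3\kappa^2\varepsilon\mathbf 1_{|p|\le\varepsilon}.$$
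By (12), we obtain $|z|\le\varepsilon^2(1+C\eta/\kappa^2+12\kappa^2)$. This is at most $2\varepsilon^2$ if we choose first $\kappa$ and then $\eta$ small. The path therefore reaches the height $p_+$ inside $T$. By (9), the increase of $W$ along it is at most
$$C\int(m+\tau)\,dt\le C\varepsilon\log(1/\varepsilon).$$

The same argument applies to $\dot x=-G+\tau\hat f$ and $z=q-q_2+\kappa^2\varepsilon|p|$, with $q_2$ in the fourth fifth of $I_0$. It gives a path from height $p_+$ down to height $p_-$ with the same bound.

Now go up the first path, right along $p=p_+$, down the second path, and left along $p=p_-$. By (11), the change of $W$ around this loop is at most $-c+C\varepsilon\log(1/\varepsilon)<0$, a contradiction. ∎

### B. Upper bounds

We now construct models that match these bounds. The first two constructions apply to all systems (7).

**Lemma 10.** We have $E_{\rm O}(B)\le(\log B)^{-1+o(1)}$ and $E_{\rm K}(B)\le(\log B)^{-3/5+o(1)}$.

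*Proof.* In setting (O), take $G=g$ and $H=\bar H-Akq\operatorname{sgn}p$. For large $A$, the function $D=-f\cdot\nabla H=Ak|a|-w$ is slow and at least one on $|p|\ge1/k$. With $F=ff^\top/D$, the residual vanishes there. Cutting out the line $p=0$ costs $O(1/k)$.

In setting (K), let $\rho_j=2^jk^{-1/5}$ and $\delta_j=\rho_j^{4/3}k^{-1/3}$ for $j\ge0$. Define a partition of unity by
$$\psi_0(p)=1-S(|p|/\rho_0-1),\qquad \psi_j(p)=\psi_0(2^{-j}p)-\psi_0(2^{1-j}p).$$
On the support of $\psi_j$, the function $\rho=\max(|p|,\rho_0)$ lies in $[\rho_j/2,2\rho_j]$. With the sawtooth $s(t)=t-\lfloor t\rfloor-\frac12$ and $\xi=s(q/\delta_0)+p/\rho_0$, set
$$T_0=|\xi|-\frac{|p|}{\rho_0},\qquad T_j=s(q/\delta_j)\operatorname{sgn}p\quad(j\ge1),\qquad W=-A\sum_{j\ge0}\psi_j\frac{\delta_j}{\rho_j}T_j .$$

Let $Z$ be the closure of the union of $\{\xi=0\}$ and the sets $\delta_j\mathbb Z\times\operatorname{supp}\psi_j$. Near $\Omega$, it consists of segments of total length at most $C\sum_j\rho_j/\delta_j\le Ck^{2/5}$. Off $Z$, the sign $\varsigma=\operatorname{sgn}\xi$ is locally constant, and it equals $\operatorname{sgn}p$ for $|p|\ge\rho_0$. The function $W$ is Lipschitz in $p$, and off $Z$,
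$$\frac{A}{2\rho}\le-\varsigma\,\partial_qW\le\frac{2A}{\rho},\qquad|\partial_pW|\le CAk^{-1/3}\rho^{-2/3}\le CAk^{-1/5}. \tag{13}$$

Let $H=\bar H+W*\varphi$, where $\varphi$ is a standard mollifier of radius $1/k$. Then $H$ is tame, and
$$\int_\Omega|\partial_pH-h|^2\le CA^2k^{-2/3}\rho_0^{-1/3}=CA^2k^{-3/5}.$$
Let $\tilde f=f+A'\rho_0\psi_0\varsigma e_1$, where $A'$ is so large that $c\rho\le\varsigma\tilde f_1\le C\rho$. At distance more than $1/k$ from $Z$, (13) gives
$$D:=-\tilde f\cdot\nabla H\ge cA-C-CAk^{-1/5}\ge1$$
for a large constant $A$ and large $k$. It also gives $|\nabla^jD|\le C_jk^j$, so $D$ is slow.

Take $\ell_1=\chi\tilde f/\sqrt D$, with a cutoff $\chi$ that vanishes within distance $2/k$ of $Z$. Then $\hat f=\chi^2\tilde f$, so
$$\int|\hat f-f|^2\le C(\rho_0^3+k^{2/5}/k)\le Ck^{-3/5}.$$
Lemma 2 completes the proof. ∎

For the remaining constructions, suppose that (7) is not a DC source, so that $w(q,0)\le0$. We first build accurate models on narrow vertical strips. Given $\delta\in[1/k,1]$, let $q_i=i\delta$. Choose signs $s_i\in\{-1,1\}$ with $s_ib\le0\le s_ih$ at the point of $\Omega$ nearest to $(q_i,0)$. For $|q-q_i|\le3\delta$, we then have
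$$-s_ib\ge|b|-C(|p|+\delta),\qquad s_ih\ge-C(|p|+\delta). \tag{14}$$
With the smooth function $v=-(w-w(q,0))/a-p$, define
$$H_i=\bar H+(q-q_i)v+A_1\delta s_ip-(-1)^ii,\qquad D_i=A_2\delta^2-f\cdot\nabla H_i .$$
A direct computation gives
$$D_i=A_2\delta^2-w(q,0)+pa-(q-q_i)f\cdot\nabla v-A_1\delta s_ib .$$
We use (14), $pa\ge cp^2$ and $|f|\le C(|p|+|b|)$. Choosing first $A_1$ and then $A_2$ large yields
$$D_i\ge\delta(|f|+\delta)\qquad\text{on }\Omega\cap\{|q-q_i|\le3\delta\}. \tag{15}$$

From now on, we work in $(1-1/k)\Omega$, as Lemma 2 permits. The derivatives of $D_i$ are bounded. For $|q-q_i|\le2\delta$, Taylor's formula on a ball of radius $1/k$, where $D_i\ge0$, gives $|\nabla D_i|\le kD_i+C/k$. Since $D_i\ge k^{-2}$, the function $D_i$ is slow there.

We will repeatedly use the identity
$$F=\frac{ff^\top}{D},\quad D=\omega-f\cdot\nabla H>0\qquad\Longrightarrow\qquad\hat f-f=-\frac{\omega f}{D}. \tag{16}$$
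By (15) and (16), the triple $(F,H,G)=(ff^\top/D_i,\,H_i,\,g)$ has residual $O(\delta)$ for $|q-q_i|\le2\delta$. We call it *local model $i$*.

**Lemma 11.** If (7) is not a DC source, then $E_{\rm K}(B)\le(\log B)^{-2/3+o(1)}$.

*Proof.* Let $\delta=k^{-1/3}$. For $q_{i-1}\le q\le q_i$, set
$$H=H_{i-1}+S\big(k(q-q_{i-1})\big)(H_i-H_{i-1}),\qquad \ell_1=\chi f/\sqrt{D_i},$$
where the cutoff $\chi$ vanishes within distance $2/k$ of the lines $q=q_j$. The output error is $O(\delta)$ everywhere. The drift error is bounded, and it is $O(\delta)$ outside a set of area $O(1/(k\delta))$. Now apply Lemma 2. ∎

When $G$ is free, the local models can be joined so that the error is of order one only near isolated points.

**Lemma 12.** If (7) is not a DC source, then $E_{\rm O}(B)\le(\log B)^{-4/3+o(1)}$.

*Proof.* Let $\delta=k^{-2/3}$ and $\varepsilon=\Lambda k^{-1/3}$, where $\Lambda$ is a large constant. We use the even local models for $p>3\varepsilon$ and the odd ones for $p<0$. In between, the two families interlock like the teeth of two combs.

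*Step 1: the outer regions.* For $p>3\varepsilon$ and odd $i$, and for $p<0$ and even $i$, define on $|q-q_i|\le\delta$
$$H=(1-S)H_{i-1}+SH_{i+1},\qquad S=S(k(q-q_i)),\qquad G=g .$$
Define $F$ by (16) with $\omega=A_2\delta^2$. Then
$$D=(1-S)D_{i-1}+SD_{i+1}+kS'a\,(H_{i-1}-H_{i+1}).$$
The additive constants in the $H_j$ give $(H_{i-1}-H_{i+1})\operatorname{sgn}p=2+O(\delta)$. Hence the last term is nonnegative, and it is slow for $|p|\ge1/k$. By (15) and (16), the residual is $O(\delta)$.

*Step 2: the middle region.* For $0\le p\le3\varepsilon$, let
$$\Gamma_i(p)=q_i+\frac\delta2+(-1)^i\Big(\delta-\frac{20}k\Big)\Big(S(p/\varepsilon-1)-\frac12\Big).$$
As $p$ goes from $\varepsilon$ to $2\varepsilon$, this curve moves from the even-indexed end of $[q_i,q_{i+1}]$ to the odd-indexed end, keeping a distance $10/k$ from both. We have $|\Gamma_i'|\le C\varepsilon/\Lambda^2$, and $\Gamma_i'=0$ for $p\le\varepsilon$. For large $\Lambda$, it follows that $a_i:=a-\Gamma_i'b\ge a/2$. The function $a_i$ is slow for $p\ge1/k$.

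Write $z=k(q-\Gamma_i(p))$ and $S_j=S(z-j)$. We call the layer $0\le z\le7$ the $i$-th *wall*. Between walls $i-1$ and $i$, we use local model $i$.

*Step 3: $H$ and $G$ in a wall.* In the $i$-th wall, set
$$G=g+(S_0-S_6)\Gamma_i'e_1,$$
$$H=(1-S_3)H_i+S_3H_{i+1}-S_1+2S_3-S_5+(S_1-S_5)A_3\varepsilon s_ip .$$
Since $G\cdot\nabla z=0$ for $1\le z\le6$, no derivative of a step enters the output:
$$\hat h=(1-S_3)\,G\cdot\nabla H_i+S_3\,G\cdot\nabla H_{i+1}+(S_1-S_5)A_3\varepsilon s_i .$$
Thus $G-g$ and $\hat h-h$ are $O(\varepsilon)$. By (14), a large constant $A_3$ ensures that $s_i\hat h\ge\varepsilon$ for $2\le z\le5$. There, $|\nabla^j\hat h|\le C_j\varepsilon k^j$ for $j\ge1$, so $s_i\hat h$ is slow.

*Step 4: $F$ in a wall.* By (14), we can choose $A_4$ such that $\tilde b=A_4\varepsilon-s_ib\ge|b|+\varepsilon$. Then $\tilde b$ is slow and $|f|\le C\tilde b$. For $z\le3$ and for $z\ge4$, define $F_1$ by (16) with
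$$\omega=A_2\delta^2+A_3A_4\varepsilon^2(S_1-S_5).$$
Using $f\cdot\nabla z=ka_i$, we find
$$D=\begin{cases}D_i+ka_iS_1'(1-A_3\varepsilon s_ip)+A_3\varepsilon\tilde b\,S_1,&z\le3,\\[2pt] D_{i+1}+ka_iS_5'(1+A_3\varepsilon s_ip)+A_3\varepsilon\tilde b\,(1-S_5),&z\ge4.\end{cases}$$
All terms are nonnegative, and they are slow for $p\ge1/k$. The drift error of $F_1$ is at most $A_2\delta+A_4\varepsilon|f|/\tilde b=O(\varepsilon)$.

For $2\le z\le5$, let $F_2=\tilde b\,GG^\top/(s_i\hat h)$. Then
$$-F_2\nabla H=(b-s_iA_4\varepsilon)G=f+O(\varepsilon).$$
Finally, set $F=F_1\cos^2\vartheta+F_2\sin^2\vartheta$ with $\vartheta=\frac\pi2(S_2-S_4)$. For $p\ge1/k$, this is a sum of two squares of tame maps, as in Lemma 2. The residual in the wall is $O(\varepsilon)$, and the construction joins the local models smoothly at $z=0$ and $z=7$.

*Step 5: assembly.* Let $Z$ be the union of the squares of side $40/k$ centered at $(q_i,0)$ for even $i$ and at $(q_i,3\varepsilon)$ for odd $i$. Outside $Z$, the definitions on the two sides of $p=0$ are the same local model, and likewise at $p=3\varepsilon$. Moreover, all transitions in Steps 1–4 take place at $|p|\ge1/k$ outside $Z$. Cutting out $Z$ therefore gives tame maps.

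The walls have total area $O(\varepsilon/(k\delta))$, and there are $O(1/\delta)$ squares. Hence
$$\int|r|^2\le C\Big(\delta^2+\frac{\varepsilon^3}{k\delta}+\frac1{k^2\delta}\Big)\le Ck^{-4/3},$$
and Lemma 2 applies. ∎

### C. The exponents

We can now state the main result of this section.

**Theorem 13.** Suppose that (7) is active. Then $E(B)=(\log B)^{-\nu+o(1)}$, and $\mathcal R(\theta_N)=(\log N)^{-\nu+o(1)}$ in probability, where $\nu$ is given by the following table.

| | not a DC source | DC source |
|---|:---:|:---:|
| (O) input map learned | $4/3$ | $1$ |
| (K) input map known | $2/3$ | $3/5$ |

*Proof.* Lemmas 8 and 9 give the lower bounds on $E$, and Lemmas 10–12 give the upper bounds. The claim about $\theta_N$ follows from Proposition 1. ∎

**Remark 2.** The example in [1] also prescribes a constant interconnection matrix $J$ and learns only a symmetric $R\ge0$. The proofs of our lower bounds apply unchanged, and this restriction does not prevent consistency either. Given a model and $\eta\in(0,1)$, let
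$$v=(J+F+\eta I)\nabla H,\qquad R=\frac{vv^\top}{v\cdot\nabla H+\eta^3}.$$
Since $v\cdot\nabla H\ge\eta|\nabla H|^2$, we have $(J-R)\nabla H\to\hat f$ uniformly on $\Omega$ as $\eta\to0$. The smooth factor $v/\sqrt{v\cdot\nabla H+\eta^3}$ can be approximated uniformly from the Gaussian RKHS. Thus prescribing $J$ leaves the infimum of $\mathcal R$ equal to zero. We do not determine the exponents for this variant.

## VI. Illustrative examples

Consider the series circuit of [1] with a linear inductor,
$$\dot q=p,\qquad\dot p=-q-(R_0+p^2)p+u,\qquad y=p .$$
For the value $R_0=0.1$ used in [1], the circuit is passive. For $R_0=-0.1$, it is a Van der Pol oscillator. It then has a repelling equilibrium and a hyperbolic limit cycle, of amplitude about $0.37$, that attracts all other states. Its drift on a large trapping disc extends to a Morse–Smale field on the sphere, so (6) holds.

Small sinusoidal motions satisfy $\oint yu\,dt=\oint(R_0p^2+p^4)\,dt<0$, so the circuit is active. It is not a DC source, because $y=0$ at every equilibrium. By Theorems 6 and 13, the identified passive models converge to the oscillator in mean square in all three settings. The exponents are $2$ in (S), $4/3$ in (O) and $2/3$ in (K). Each additional piece of information makes the fit more expensive, but none rules it out.

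Nonlinearity is not needed for this effect. Consider
$$\dot q=p,\qquad\dot p=-d_0q-d_1p+u,\qquad y=c_0q+c_1p,$$
with $d_0,d_1>0$. The transfer function is positive real exactly when $0\le c_0\le c_1d_1$. Otherwise, a small sinusoidal steady state shows that the system is active. It is a DC source exactly when $c_0<0$. The sign of the DC gain thus selects the column in Theorem 13.

## VII. Conclusion

We showed that kernel-based port-Hamiltonian identification is mean-square consistent for systems that are not passive. A small least squares misfit, even on new samples, therefore does not by itself certify passivity. For the active systems considered here, the evidence lies in the largest residual and in the model norm. We determined the growth of this norm for Morse–Smale oscillators with input-state data and for all active one-ports of the form (7) with output data.

Our results concern global minimizers of (3) and errors in the vector field and output map. They do not address other stationary points or simulation errors. With output data and $n\ge3$, Theorems 4 and 5 only place the exponent between $2/3$ and $n$, and its exact value remains open.

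## Appendix

In this appendix, we prove Lemmas 2 and 3 and Proposition 1. We use two known facts. First, the functions
$$\frac{x^{\mu}}{\sigma^{|\mu|}\sqrt{\mu!}}\,e^{-|x|^2/2\sigma^2}, \tag{17}$$
indexed by multi-indices $\mu$, form an orthonormal basis of the Gaussian RKHS [15]. Second, by Jackson's theorem on simultaneous approximation [16], for $\psi\in C^j(\Omega)$ and $i\le j$ there is a polynomial $P$ of degree at most $d$ with
$$\|\psi-P\|_{C^i(\Omega)}\le C_j\,d^{\,i-j}\|\psi\|_{C^j(\Omega)}. \tag{18}$$

### A. From tame maps to models

*Proof of Lemma 2.* Fix $\eta,M>0$ and let $d=\lceil k^{1+\eta}\rceil$. If $\psi$ is tame, so is $\psi e^{|x|^2/2\sigma^2}$. By (18) with large $j$, there is a polynomial $P$ of degree at most $d$ such that
$$\|\psi-Pe^{-|x|^2/2\sigma^2}\|_{C^1(\Omega)}\le C_jd^{1-j}k^{A+j}\le Ck^{-M}.$$
Expansion in Chebyshev polynomials shows that the absolute values of the coefficients of $P$ sum to at most $C^d\sup_\Omega|P|$. By (17), the approximant has RKHS norm at most $e^{Cd\log d}$.

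Apply this to $H$ and to the components of $\ell_1$, $\ell_2$ and, unless it is known, $G$. Write the approximant of $\ell_j$ as $\phi(\cdot)^*w_j$, with $\|w_j\|$ equal to its norm, and set $Q=w_1w_1^*+w_2w_2^*$. The resulting model has norm at most $\exp(k^{1+2\eta})$ for large $k$. All maps involved are bounded by a fixed power of $k$, so a large $M$ gives $\mathcal R\le Ck^{-\nu}$. Since $\eta$ is arbitrary, the first claim follows.

For the second claim, let $\lambda=1-1/k$ and use $H(\lambda x)/\lambda$, $G(\lambda x)$ and $\ell_j(\lambda x)$. These maps are tame on $\Omega$, and their residual is $r(\lambda x)+O(1/k)$. ∎

### B. From models to polynomials

*Proof of Lemma 3.* By (17), every $\psi$ in the Gaussian RKHS extends to an entire function with $|\psi(z)|\le\|\psi\|e^{|z|^2/\sigma^2}$. The entries
$$F_{ij}(x)=\langle Q,\ \phi(x)e_i\otimes\phi(x)e_j\rangle_{\rm HS}$$
have norm at most $\|Q\|_{\rm HS}$ in the RKHS of the squared kernel, which is again Gaussian. Hence $\hat f$, $G$ and $\hat h$ are entire and bounded by $Ce^{2k}$ on the polydisc of radius $2e^3$. By Cauchy's estimates, their Taylor polynomials of degree $k$ approximate them within $Ce^{-k}$ in $C^n(\Omega)$. Applying (18) to $f$, $g$ and $h$, we obtain a polynomial map $P$ of degree at most $k$ with
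$$\|r-P\|_{C^n(\Omega)}\le Ck^{-M}. \tag{19}$$

For a polynomial $\pi$ of degree at most $k$ in one variable, expansion in Legendre polynomials gives
$$\int_{-1}^1(1-t^2)^j|\pi^{(j)}|^2dt\le(k+1)^{2j}\int_{-1}^1|\pi|^2dt .$$
Using this in each variable yields $\int_{\Omega'}|\nabla^jP|^2\le Ck^{2j}\int_\Omega|P|^2$. Together with (19), this proves the lemma. ∎

### C. From models to the estimator

*Proof of Proposition 1.* Comparison with the model of norm zero gives $\|\theta_N\|^2\le CN$. Hence $\|\theta_N\|\le N$ for large $N$, which proves the lower bound.

Let $k=\lceil\log N\rceil$. The prediction error of a model is the map $(x,u)\mapsto(\hat f-f+(G-g)u,\ \hat h-h)$, without the last entry in setting (S). Its mean square is $\mathcal R(\theta)$. For $\|\theta\|\le N$, (19) shows that it is uniformly within $Ck^{-M}$ of a polynomial map that has degree at most $k$ in $x$ and is affine in $u$.

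These polynomial maps have an orthonormal basis built from Legendre polynomials and the functions $1$ and $u$. It has $O(k^n)$ elements, each bounded by $Ck^{n/2}$. By Chebyshev's inequality, with probability tending to one, its empirical Gram matrix is within $N^{-1/4}$ of the identity, and its vector of empirical correlations with the noise has norm at most $N^{-1/4}$. On this event, all models with $\|\theta\|\le N$ satisfy
$$\tfrac12\mathcal R(\theta)-Ck^{-M}\le\frac{L(\theta)-L_0}{N}\le2\mathcal R(\theta)+Ck^{-M},$$
where $L_0$ is the sum of the squared noise values. Comparing the cost of $\theta_N$ with that of any model with $\|\theta\|\le N^{1/4}$ gives
$$\mathcal R(\theta_N)\le4\mathcal R(\theta)+CN^{-1/2}+Ck^{-M}.$$
Since $M$ is arbitrary, the upper bound follows. ∎
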